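\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{{\sf N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\done}{\hfill$\square$}

\title{A Short Proof of Global Convergence for In-Context Weight Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javanmard, Mirzasoleiman and Mirrokni base their theory of test-time scaling on a
convergence theorem: gradient descent takes a linear self-attention layer, trained to
predict regression weights in context, to an explicit global minimum of a non-convex loss.
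We derive this theorem from one application of Pythagoras' theorem. On the whole parameter
space, the loss is a constant plus two squares. The global minimum, the preservation of the
zero blocks and a closed formula for every iterate can all be read from this identity. The
formula gives the exact range of convergent step sizes, which corrects the range in the
original statement. The same proof covers training on several tasks. A separate short
argument gives the test-time error bound for the trained model, with explicit constants.
\end{abstract}

\section{Introduction}

In-context weight prediction is a tractable model of chain-of-thought (CoT) reasoning
\citep{huang}. A transformer reads examples from a linear regression problem and outputs an
estimate of the weight vector, which it may then refine over several steps.
\citet{jmm} use this model to explain how training data affects test-time scaling. Their
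conclusions rest on their Theorem~3.1, which identifies the parameters that gradient descent
finds for a general feature covariance. A proof of that theorem has to answer three questions:
\begin{itemize}
\item[$(i)$] Why do the parameter blocks that start at zero stay at zero?
\item[$(ii)$] Why does the remaining block converge, and to what?
\item[$(iii)$] Why is the limit optimal among all parameters, including those with no zero blocks?
\end{itemize}
The original proof gives a separate argument for each. For $(i)$ it computes the gradients in
both weight matrices block by block. For $(ii)$ it uses Isserlis' theorem, the convergence
theorem for smooth convex functions and a Lyapunov equation. For $(iii)$ it expands the
network again and bounds the loss from below by discarding terms.

In this paper we answer all three questions with one identity. The prediction error has three
orthogonal parts: one that is even in the weight vector, one that is linear in it and depends
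on the parameters through a single matrix, and one that does not depend on the parameters.
The even part vanishes at initialization, so it contributes no gradient. What remains is an
ordinary least-squares problem.

\medskip\noindent The {\bf contributions} are organized as follows.
\begin{itemize}[leftmargin=*]
\item[$(a)$] Section~\ref{sec:setting} states the convergence theorem, with a formula for the
iterates and a necessary and sufficient step-size condition. Its complete proof is
Appendix~\ref{app:main}, which quotes no outside result.
\item[$(b)$] Section~\ref{sec:cot} gives an explicit form of the test-time bound of
\citet[Theorem~3.4]{jmm}. This part is not needed for $(a)$.
\item[$(c)$] Section~\ref{sec:multi} obtains the multi-task convergence theorem from the same
proof as $(a)$.
\end{itemize}

\section{Related Work}

Three groups of papers bear on our argument. First, for prediction of a query label,
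\citet{ahn} and \citet{mahankali} describe global minimizers of one-layer linear attention, and
\citet{zhang} prove convergence of gradient flow. The matrix $\Gamma$ below comes from this
literature, and \citet{zhang} complete the square in a loss restricted to the active blocks.
\citet{mahankali} show that, up to a constant, the loss is a squared distance to the best
one-step predictor. They do so by matching gradients and cancelling odd moments, and both the
projection and the parity idea used here go back to their work. Second, for weight prediction,
\citet{huang} carry that method over to isotropic features and prove a separate lemma on the
preservation of zero blocks. \citet{jmm} treat general covariances. Their lower bound already
uses parity and contains the third block row of our matrix $M$. Our step is to keep the terms
that this bound discards. The result is an identity on all parameters, which can be
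differentiated and so determines the dynamics as well as the minimum. Finally, among later
papers, \citet{takanami} adopt the sparse parameterization as part of their model and derive
high-dimensional asymptotics, while \citet{cai} establish an invariant block structure for a
different, two-stage objective. We know of no proof of the convergence theorem other than the
original one.

\section{In-context Learning}

\subsection{Weight prediction with linear self-attention}\label{sec:setting}

A training prompt consists of features $X=[x_1|\dots|x_n]$ with i.i.d.\ columns
$x_i\sim\normal(0,\Lambda)$, $\Lambda\succ0$, and labels $y=w^\top X$, where
$w\sim\normal(0,I_d)$ is independent of $X$. The embedding and the linear self-attention (LSA)
layer are
\[
E=\begin{bmatrix}X&0\\ y&0\\ 0_{d\times n}&0_d\\ 0_{1\times n}&1\end{bmatrix},
\qquad
f_{\rm LSA}(E;\theta)=E+\frac1n\,VEE^\top WE .
\]
Here $\theta=(V,W)$ is a pair of $(2d+2)\times(2d+2)$ matrices, split into blocks of sizes
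$(d,1,d,1)$. The population loss compares the last output column with its target:
\begin{equation}\label{eq:loss}
L(\theta)=\frac12\,\E\,\big\|f_{\rm LSA}(E;\theta)_{[:,-1]}-(0_d,0,w,1)\big\|^2 .
\end{equation}
Fix $c\neq0$, and let $\cA$ be the set of parameters of the form
\[
V=\begin{bmatrix}0&0&0&0\\0&0&0&0\\V_{31}&0&0&0\\0&0&0&0\end{bmatrix},
\qquad
W=\begin{bmatrix}0&0&cI&0\\0&0&0&-c\\0&0&0&0\\0&0&0&0\end{bmatrix},
\qquad V_{31}\in\reals^{d\times d}.
\]
Define
\[
\Gamma:=\Big(1+\frac1n\Big)\Lambda+\frac{\tr(\Lambda)}n\,I_d ,
\]
and let $\theta_*=(V_*,W_*)$ be the point of $\cA$ with $V_{31}=V_{31}^*:=-\Gamma^{-1}/c$.

\begin{theorem}\label{thm:main}
The point $\theta_*$ minimizes $L$ over all pairs $(V,W)$. Start gradient descent at any
$\theta(0)\in\cA$ with step size $\eta$, holding $W_{24}=-c$ fixed and training every other
entry of $V$ and $W$. Then $\theta(t)\in\cA$ for all $t$, and
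\begin{equation}\label{eq:iterates}
V_{31}(t)-V_{31}^*=\big(V_{31}(0)-V_{31}^*\big)\big(I-\eta c^2\,\Gamma\Lambda\big)^t .
\end{equation}
Consequently, $\theta(t)\to\theta_*$ from every starting point in $\cA$ if and only if
\begin{equation}\label{eq:step}
0<\eta<\frac{2}{c^2\op{\Gamma\Lambda}}\,,
\end{equation}
and the convergence is then geometric.
\end{theorem}

\begin{remark}{\bf The step size.} \rm
Theorem~3.1 of \citet{jmm} is stated for $\eta\le1/(c^2\op{\Gamma})$, but its proof uses
$\eta\le1/(c^2\op{\Gamma\Lambda})$. The second range always satisfies~\eqref{eq:step}. Since
$\op{\Gamma\Lambda}=\op{\Gamma}\op{\Lambda}$, the first range does so exactly when
$\op{\Lambda}<2$, and otherwise the printed statement is false. For example, $d=n=c=1$ and
$\Lambda=3$ give $\Gamma=9$, and the step $\eta=1/9$ multiplies the error by $-2$ at each
iteration. Thus Theorem~\ref{thm:main} gives the original conclusion for every step size at
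which it holds.
\end{remark}

\begin{remark}{\bf Singular covariance.} \rm
If $\Lambda\ne0$ is singular, the optimality of $\theta_*$ and formula~\eqref{eq:iterates} hold
with the same proof. Under~\eqref{eq:step} the iterates then converge to
$V_{31}^*+(V_{31}(0)-V_{31}^*)P$, where $P$ projects onto $\ker\Lambda$. Because $PX=0$ almost
surely, this limit has the same loss as $\theta_*$. Full rank serves only to make the limit
independent of the start.
\end{remark}

\subsection{Chain-of-thought at test time}\label{sec:cot}

A test prompt has $m$ examples, drawn as above with a fresh weight vector $w_{\rm test}$. The
layer now uses $\theta_*$ and the normalization $1/m$. Put $w_0=0$. When the example columns
are followed by the columns $(0_d,0,w_j,1)$, $j=0,\dots,i$, the third block of the last output
column is the next estimate $w_{i+1}$.

\begin{theorem}\label{thm:cot}
Let $a=\max\{1,\,n\op{\Lambda}/\tr(\Lambda)\}$ and $\eps=ak\sqrt{d/m}$. For all $n,m,k\ge1$,
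\[
\E\|w_k-w_{\rm test}\|^2\le\tr\big((I-\Gamma^{-1}\Lambda)^{2k}\big)\,\exp(28\eps+8\eps^2).
\]
\end{theorem}

For bounded $a$ and $m=\Omega(k^2d)$, the last factor is $1+O(k\sqrt{d/m})$, which is the bound
of \citet[Theorem~3.4]{jmm}. They label the estimate $w_{k+1}$. That version follows too, since
$0\preceq I-\Gamma^{-1}\Lambda\preceq I$.

\begin{remark}{\bf Dependence on $n$.} \rm
Always $a\le n$, and $a=O(1+n/d)$ when the eigenvalues of $\Lambda$ lie between positive
constants. The original proof treats the smallest eigenvalue $\sigma$ of $I-\Gamma^{-1}\Lambda$
as a positive constant. This includes the boundedness of $a$, because
$1/\sigma=1+n\op{\Lambda}/(\op{\Lambda}+\tr\Lambda)\ge a/2$. Some dependence on $n$ is
unavoidable: if $n\to\infty$ with everything else fixed, the trace tends to zero, while the
expected error has a positive limit.
\end{remark}

\section{Training on several tasks}\label{sec:multi}

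Suppose now that task $\ell\in[T]$ has covariance $\Lambda_\ell$ and is chosen with probability
$\pi_\ell$, independently of $w$. The task may be drawn once for each example or once for each
prompt. Let $\bar\Lambda=\sum_\ell\pi_\ell\Lambda_\ell$, and set $Q=\bar\Lambda^2$ in the first
case and $Q=\sum_\ell\pi_\ell\Lambda_\ell^2$ in the second.

\begin{theorem}\label{thm:multi}
If $\bar\Lambda\succ0$, then Theorem~\ref{thm:main} holds with $\Lambda$ replaced by
$\bar\Lambda$ and $\Gamma$ replaced by $H\bar\Lambda^{-1}$, where
\[
H=\frac{n-1}n\,Q+\frac1n\sum_{\ell\in[T]}\pi_\ell
\big(2\Lambda_\ell^2+\tr(\Lambda_\ell)\Lambda_\ell\big).
\]
\end{theorem}

Drawing a task for each example gives the matrix in \citet[Theorem~4.1]{jmm}, and is the scheme
analyzed in their appendix. Drawing one for each prompt is the scheme described in their main
text.

\section{Conclusion}

An orthogonal decomposition of the prediction error explains both where the loss is minimized
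and how gradient descent gets there. It uses the features only through two moments of their
sample covariance, so the multi-task case needs no new argument. Like the original theorem, our
result concerns the population loss, a structured initialization and a frozen entry $W_{24}$.
The identity holds at all parameters and may help with other initializations, but there the
even part need not vanish, and we make no claim about convergence.

\appendix
\section{Proofs of Theorems and Technical Lemmas}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $S=XX^\top/n$ and $z=Sw=Xy^\top/n$. Let $V_1,\dots,V_4$ be the block columns of $V$, and
let $J$ be the matrix with $Ju=(0_d,0,u,0)$ for $u\in\reals^d$. Define
\[
M=W_{24}V_1+V_2W_{14}^\top,
\qquad
h=V_1SW_{14}+(w^\top Sw)\,W_{24}V_2+\tfrac1nW_{44}V_4 .
\]

\begin{lemma}\label{lem:id}
We have $\E[zz^\top]=\Gamma\Lambda$ and, for every $\theta$,
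\begin{equation}\label{eq:id}
2L(\theta)=\E\|h\|^2+\E\|(M-J\Gamma^{-1})z\|^2+\E\|\Gamma^{-1}z-w\|^2 .
\end{equation}
\end{lemma}

The last term of~\eqref{eq:id} does not depend on $\theta$. On $\cA$ we have $h=0$ and
$M=-cJV_{31}$. Hence the first two terms vanish at $\theta_*$, which is therefore a global
minimizer.

Next, fix $W_{24}=-c$ and differentiate~\eqref{eq:id}, a polynomial identity in $\theta$, at a
point of $\cA$. The term $\E\|h\|^2$ has zero gradient because $h=0$ there. In
$M=-cV_1+V_2W_{14}^\top$, the product $V_2W_{14}^\top$ has zero value and zero derivative,
because both factors vanish. So $L$ has the same gradient at this point as
$\frac12\E\|(cV_1+J\Gamma^{-1})z\|^2$. This function involves only $V_1$, and its gradient is
\[
c\,(cV_1+J\Gamma^{-1})\,\E[zz^\top]=c^2J\,(V_{31}-V_{31}^*)\,\Gamma\Lambda .
\]
The factor $J$ shows that only the block $V_{31}$ moves. A gradient step therefore stays in
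$\cA$ and multiplies $V_{31}-V_{31}^*$ on the right by $I-\eta c^2\Gamma\Lambda$, which
gives~\eqref{eq:iterates}. As $\Gamma\Lambda$ is symmetric positive definite, the powers of
$I-\eta c^2\Gamma\Lambda$ tend to zero exactly under~\eqref{eq:step}, and then do so
geometrically. \done

\subsubsection{Proof of Lemma~\ref{lem:id}}

In an eigenbasis of $\Lambda$, the coordinates of $x\sim\normal(0,\Lambda)$ are independent. So
$\E[\|x\|^2xx^\top]$ is diagonal, with entries
$3\lambda_i^2+\lambda_i\sum_{j\ne i}\lambda_j=2\lambda_i^2+\lambda_i\tr(\Lambda)$. Since
$\E[ww^\top]=I$,
\begin{equation}\label{eq:moments}
\E[wz^\top]=\E S=\Lambda,\qquad
\E[zz^\top]=\E S^2=\frac{n-1}n\Lambda^2+\frac1n\E\big[\|x\|^2xx^\top\big]=\Gamma\Lambda .
\end{equation}
The last column of $E$ is $(0_d,0,0_d,1)$, so the error vector in~\eqref{eq:loss} is
\[
V\begin{bmatrix}S&z&0&0\\ z^\top&w^\top Sw&0&0\\0&0&0&0\\0&0&0&1/n\end{bmatrix}
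\begin{bmatrix}W_{14}\\W_{24}\\W_{34}\\W_{44}\end{bmatrix}-Jw .
\]
The diagonal blocks contribute $h$, and the two copies of $z$ contribute $Mz$. The error is thus
\[
h\;+\;(M-J\Gamma^{-1})z\;+\;J(\Gamma^{-1}z-w).
\]
These three terms are pairwise orthogonal in $L^2$. Indeed, the map $w\mapsto-w$ preserves the
law of $(X,w)$, fixes the first term and negates the other two. The last two are orthogonal
because $\E[(\Gamma^{-1}z-w)z^\top]=0$ by~\eqref{eq:moments}. Pythagoras' theorem and
$J^\top J=I$ give~\eqref{eq:id}. \done

\subsection{Proof of Theorem~\ref{thm:cot}}

We use two standard facts. For a square matrix $A$, let $\|A\|_p$ be the $\ell_p$ norm of its
singular values.
\begin{itemize}
\item[(F1)] $\|A^k\|_F\le\|A\|_{2k}^k$ and $\|AA'\|_{2k}\le\|A\|_{2k}\op{A'}$
\citep[Section~3.3]{horn}.
\item[(F2)] If $Y$ is an $m\times d$ standard Gaussian matrix and $s_1^2,\dots,s_d^2$ are the
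eigenvalues of $Y^\top Y$, with $s_i\ge0$, then
$\mathbb{P}(\max_i|s_i-\sqrt m|>\sqrt d+t)\le2e^{-t^2/2}$ for all $t\ge0$
\citep[Corollary~5.35]{vershynin}.
\end{itemize}
In this proof $w=w_{\rm test}$, and $S$ is the sample covariance of the test features. The
matrix $W_*$ maps $(0_d,0,w_i,1)$ to $(cw_i,-c,0_d,0)$. This vector has inner product
$c\,x_j^\top(w_i-w)$ with the $j$th example column and is orthogonal to the appended columns.
Since $V_*$ maps the $j$th example column to $-J\Gamma^{-1}x_j/c$, we get
$w_{i+1}=w_i-\Gamma^{-1}S(w_i-w)$. Hence $w-w_k=(I-\Gamma^{-1}S)^kw$.

Let $B=I-\Gamma^{-1}\Lambda$, a symmetric matrix, and factor
\[
I-\Gamma^{-1}S=B(I+N),\qquad N=(\Gamma-\Lambda)^{-1}(\Lambda-S).
\]
Averaging over $w$ and applying (F1) gives
\begin{equation}\label{eq:holder}
\E\|w_k-w\|^2=\E\big\|\big(B(I+N)\big)^k\big\|_F^2\le\tr(B^{2k})\;\E\big(1+\op{N}\big)^{2k}.
\end{equation}
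Write $S=\Lambda^{1/2}(Y^\top Y/m)\Lambda^{1/2}$ with $Y$ as in (F2), and put
$Z=\max_i|s_i/\sqrt m-1|$. Since $\Gamma-\Lambda\succeq\tr(\Lambda)I/n$, we have
$\op{N}\le a\op{I-Y^\top Y/m}\le a((1+Z)^2-1)$. Bernoulli's inequality, with $a\ge1$, then yields
\[
1+\op{N}\le(1+Z)^{2a}\le e^{2aZ}.
\]
Set $b=4ak/\sqrt m$ and $R=(\sqrt m\,Z-\sqrt d)_+$, so that $b\le b\sqrt d=4\eps$ and
$4akZ\le4\eps+bR$. By (F2),
\[
\E e^{bR}\le1+2b\int_0^\infty e^{bt-t^2/2}\,{\rm d}t
\le1+2\sqrt{2\pi}\,b\,e^{b^2/2}\le e^{6b+b^2/2}\le e^{24\eps+8\eps^2}.
\]
The last expectation in~\eqref{eq:holder} is therefore at most
$\E e^{4akZ}\le e^{28\eps+8\eps^2}$. \done

\subsection{Proof of Theorem~\ref{thm:multi}}

Conditioning on the tasks in~\eqref{eq:moments} gives $\E S=\bar\Lambda$ and $\E S^2=H$.
Moreover, $H=\bar\Lambda^2+\E(S-\bar\Lambda)^2\succ0$. So $\Gamma=H\bar\Lambda^{-1}$ is
invertible, and $\E[zz^\top]=\Gamma\bar\Lambda$ is symmetric positive definite.
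Appendix~\ref{app:main} uses nothing else about the law of $X$, and it applies unchanged. \done

\end{document}
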